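# Learning Deep Nonoverlapping ReLU Networks of Unknown Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network is nonoverlapping if every input and every hidden unit feeds a single unit. We study how to reconstruct such a network from random examples with noisy labels, when neither its wiring nor its parameters are known. For independent inputs with a known smooth density, we give an algorithm that recovers the wiring exactly, and all parameters to accuracy $\varepsilon$, in time $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$. The degree of the polynomial depends on neither the depth nor the fan-in. Here $\gamma$ measures how visible each unit is at the output. It is positive for every network without redundant parts, and it is inverse polynomial for natural networks whose depth is as large as the dimension $n$. We also consider dependent inputs, including Gaussians with unknown covariance, and obtain polynomial time for every fixed fan-in, again at any depth. Finally, we show that reconstruction requires $\Omega(1/\gamma^2)$ samples, and that for dependent inputs even prediction is cryptographically hard without visibility.

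## 1 Introduction

Which neural networks can be learned efficiently from random examples is a long-standing question of learning theory, and positive answers become scarce as the depth grows. Under Gaussian inputs, general ReLU networks can be learned in time polynomial in the dimension but exponential in the number of units (Chen et al., 2021). Networks of small constant depth are already hard under cryptographic assumptions (Daniely and Vardi, 2021; Chen et al., 2022). An algorithm that scales polynomially with the size of a deep network must therefore exploit some structure.

A classical choice is that the network is *nonoverlapping*, meaning that its graph is a tree. Trees are also the standard model of compositional functions (Poggio et al., 2017). Hancock et al. (1994) learned nonoverlapping threshold networks of any depth, together with their architecture, using membership queries. From random examples, there are algorithms for special architectures with binary weights (Golea et al., 1992) and for read-once formulas (Schapire, 1994). For ReLU units, Brutzkus and Globerson (2017) and Du et al. (2018) treated one nonoverlapping hidden layer with known wiring. Oymak and Soltanolkotabi (2021) approximately recovered deeper networks with known wiring and one shared filter per layer. Other results on deep hierarchies use a known tree of Boolean gates (Malach and Shalev-Shwartz, 2020) or labels for the intermediate levels (Daniely, 2026).

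This leaves the question of whether a deep nonoverlapping ReLU network can be reconstructed from random examples in polynomial time. We show that it can, for arbitrary depth, fan-in, signs and biases, and without knowledge of the tree. The running time is polynomial in a condition number $1/\gamma$, as it must be. We are not aware of an earlier published guarantee of this kind for unbounded depth, even when the tree is given. For bounded fan-in, we also remove the assumption that the inputs are independent.

A related line of work reconstructs ReLU networks by locating their kinks with exact queries (Rolnick and Kording, 2020; Carlini et al., 2020; Daniely and Granot, 2023). These methods need each kink to be observable at the output, and our visibility condition is a quantitative requirement of the same kind. Random examples do not allow a kink to be located in this way, since no two examples are close to each other. They only give averages of the gradient against test functions, through the score function identity used by Janzamin et al. (2015).

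Our starting point is that a partial derivative of the network is a product along a path of the tree. This is a nonlinear form of the path rule of Wright (1934). It implies that influence can only decay away from the root, much as dependence decays in tree-structured graphical models (Chow and Liu, 1968; Rebane and Pearl, 1987). It also implies that sibling subtrees have proportional derivatives, which suggests building the tree from the leaves by testing for proportionality.

There are three difficulties. First, errors must not multiply from layer to layer. We evaluate all identities on regions where the learned units are certainly in their linear range. There the identities hold exactly, so errors only add. Second, subtrees that are not siblings might look proportional to every test of low degree. We rule this out with an explicit test of degree at most $12$. It shifts a unit against one of its siblings, so that the unknown upper part of the network cancels and only the kink remains. Third, this test needs features below that sibling, which may not have been learned yet. We therefore let the algorithm make mistakes and restart it with all the features found so far. Each restart settles one more level of the tree.

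In Section 2 we describe the model and the algorithm. Section 3 proves the guarantee for independent inputs and a sample size lower bound. Section 4 treats dependent inputs, and Section 5 discusses what remains open.

## 2 Nonoverlapping Networks and Their Reconstruction

### 2.1 Nonoverlapping ReLU Networks

Consider a network with a linear output, in which each hidden unit computes $\max(0,\sum_c w_ch_c+b)$ and each input or hidden unit is used at most once. Multiply the value of every node by the product of the weights between it and the output. Each hidden unit then applies $\max(0,\cdot)$ or $\min(0,\cdot)$ to a constant plus the sum of its children. The constants can be pushed to the output, and a chain of such units composes into one function
$$\operatorname{clip}(z;a,b)=\min(\max(z,a),b).$$
This gives the following normal form, which removes the scaling ambiguity.

A *network* is a rooted tree whose leaves are distinct coordinates of $x\in\mathbb R^n$. The internal nodes other than the root are called *gates*. Writing $Ch(v)$ for the children of $v$, the leaves $i$, the gates $v$ and the root compute
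$$
g_i=W_ix_i,\qquad z_v=\sum_{c\in Ch(v)}g_c,\qquad g_v=\operatorname{clip}(z_v;a_v,b_v),\qquad f=f_0+\sum_{c\in Ch(\mathrm{root})}g_c. \tag{2.1}
$$
Here $-\infty\le a_v<b_v\le\infty$. The finite values among $a_v,b_v$ are the *kinks* of $v$, and every gate has at least one. No gate has another gate as its only child, so there are fewer than $2n$ gates. The *fan-in* is the largest number of children of a gate.

Let $S_c$ be the set of leaves in the subtree of $c$. The *path* of a leaf consists of the gates above it. The *margin* of a gate is $m_v=\min(z_v-a_v,\,b_v-z_v)$, and the gate is *on* if $m_v>0$. We say that $i\in S_c$ is *open to* $c$ if all gates of its path that lie in the subtree of $c$, including $c$, are on.

We observe independent pairs $(x,y)$ with $\mathbb E[y\mid x]=f(x)$ and $\operatorname{Var}(y\mid x)\le1$. The input has a positive $C^2$ density $q$, and the learner can evaluate the scores $\zeta_i=\partial_i\log q$. For a given parameter $0<\gamma\le1/2$, we assume
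$$
\mathbb E\,e^{|x_i|}\le3,\qquad |\partial_i\partial_j\log q|\le1/\gamma\qquad\text{for all } i,j. \tag{2.2}
$$
This covers $\mathcal N(0,\Sigma)$ with $\gamma I\preceq\Sigma\preceq I$. Under (2.2) we may integrate by parts against functions that, together with their gradients, have polynomial growth. In particular, $\mathbb E\zeta_i=0$, $\mathbb E\zeta_i^2\le1/\gamma$ and $|\zeta_i(x)|\le(\|x\|_1+2n)/\gamma$. Running time counts arithmetic operations and score evaluations.

### 2.2 Visibility

A kink that almost never affects the output cannot be recovered. The following condition quantifies this.

**Definition 1.** A network is *$\gamma$-visible* if the following hold for any three leaves, not necessarily distinct, where $G$ is the union of their paths.

- **(V1)** $\gamma\le|W_i|\le1$ for every leaf $i$, and $|f_0|\le1/\gamma$.
- **(V2)** $\mathbb P(m_u\ge\gamma\text{ for all }u\in G)\ge\gamma$.
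- **(V3)** For every $v\in G$, every kink $\theta$ of $v$ and every interval $I\subset[\theta-\gamma,\theta+\gamma]$,
$$\mathbb P\big(z_v\in I,\ m_u\ge\gamma\text{ for all }u\in G\setminus\{v\}\big)\ge\gamma|I|.$$

The bound $|W_i|\le1$ fixes the scale of the output. Call a network *irreducible* if $f$ depends on every leaf and moving any one kink to infinity changes $f$. Every network can be made irreducible, without changing $f$, by deleting the offending leaves and kinks. The next result shows that $1/\gamma$ is a condition number and excludes no architecture.

**Proposition 2.1.** *Every irreducible network with $\max_i|W_i|\le1$ is $\gamma$-visible for some $\gamma>0$.*

*Proof.* Each $g_u$ is nonconstant. Let $O_u$ be the interior of its range. For a gate, $O_u=(a_u,b_u)\cap\sum_{c\in Ch(u)}O_c$. By induction, every value in $O_u$ is attained at a point where all gates in the subtree of $u$ are on. Hence all gates are on in some open set, which gives (V2).

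Consider a kink, say $a_v$. Force $g_v$ to take a value $t$, and let $\xi$ list the outputs of the subtrees that hang off the path above $v$. The pairs $(t,\xi)$ for which all gates above $v$ are on form an open convex set. Almost everywhere in $t$, the output has slope $1$ on this set and slope $0$ off it.

Since removing the kink changes $f$, the set contains a pair with $t<a_v$ and $\xi$ attainable. Since $f$ depends on $S_v$, it also contains such a pair with $t>a_v$. Taking a convex combination and perturbing it, we find a pair $(a_v,\xi)$ in the set with each coordinate of $\xi$ in the corresponding $O_u$. Moreover, $z_v$ takes values on both sides of $a_v$, so $a_v\in\sum_{c\in Ch(v)}O_c$.

There is therefore a point at which $z_v=a_v$ and every other gate is on. Near this point $z_v$ is linear and nonconstant, and $q$ is bounded below. This gives (V3). ∎

**Remark 1.** Let $x$ be standard Gaussian. The recursion $g^{(t)}=\max(0,g^{(t-1)}+x_t)$, with $g^{(0)}=0$, has depth $n$ and is $(c/n^2)$-visible. Indeed, by the usual ballot estimates, the partial sums before a given gate stay above $1$ and end below $3$ with probability at least $cn^{-3/2}$. The partial sums of the later inputs stay above $1$ with probability at least $cn^{-1/2}$.

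For a second example, take any tree of depth $d$ and fan-in $k$ whose units are $\operatorname{clip}(\sum_c\pm h_c+b;-1,1)$, where $|b|\le1$ and some child of each unit is an input. Revealing the gates on three paths from the bottom up gives $\gamma\ge c_k^{\,d}$. This is inverse polynomial at logarithmic depth.

### 2.3 The Reconstruction Algorithm

For a target accuracy $\varepsilon\le1$ and a large absolute constant $C_0$, set
$$
\delta=\varepsilon(\gamma/n)^{C_0},\qquad R=20\log(1/\delta),\qquad \nu=\gamma^4/100,\qquad \mathcal B=[-R,R]^n.
$$
For a function $\varphi$, define
$$
D_j(\varphi)=\mathbb E[\varphi\,\partial_jf\,;\,x\in\mathcal B].
$$
We include a dummy index $0$, with the convention $\partial_0f\equiv1$. The algorithm uses estimates $\widehat D_j(\varphi)$ of accuracy $\delta^3$, which are supplied by Lemma 3.2.

#### 2.3.1 Blocks and matching

A *block* $c$ is a hypothesized subtree of the form (2.1), with leaf set $S_c$ and output $\hat g_c$. It is scaled so that a reference leaf $r(c)$ has weight $1$.

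Fix a nondecreasing, piecewise polynomial $C^2$ function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty]$. For $i\in S_c$, define the *switch*
$$
s_{c,i}=\prod_u\chi\Big(\frac{\hat z_u-\hat a_u}{\nu\widehat W_i}\Big)\,\chi\Big(\frac{\hat b_u-\hat z_u}{\nu\widehat W_i}\Big), \tag{2.3}
$$
where $u$ ranges over the gates of the block above $i$. Write $s_c=s_{c,r(c)}$. On the support of the switch, all finite arguments in (2.3) have slope $\pm1/\nu$ in $x_i$. Thus $s_{c,i}$ is $C^1$ in $x_i$, and both it and $\partial_is_{c,i}$ are Lipschitz functions of these arguments.

The *library* consists of the scores $\zeta_i$ and the functions $\hat g_c$, $s_{c,i}$ and $\partial_is_{c,i}$ for all blocks constructed so far. A *test* is a product of at most $12$ library functions, with repetitions allowed.

For disjoint blocks $c,c'$ with reference leaves $i,j$, put
$$\hat\rho(c,c')=\widehat D_j(s_cs_{c'})\big/\widehat D_i(s_cs_{c'}).$$
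The blocks are *matched* if, in both orders, $\hat\rho(c,c')\in[\gamma/2,2/\gamma]$ and
$$
\big|\widehat D_j(s_cs_{c'}\varphi)-\hat\rho(c,c')\,\widehat D_i(s_cs_{c'}\varphi)\big|\le\delta\qquad\text{for every test }\varphi. \tag{2.4}
$$

#### 2.3.2 Merging and restarting

A set of matched blocks is a candidate for the children of a gate. We locate a kink by looking for a half-line of values of their sum on which these blocks have no influence while all other leaves do.

**Algorithm 1: Merging a set $K$ of blocks.** Let $S_K$ be the union of their leaf sets.

1. Choose $c_1\in K$, and rescale each other $c\in K$ by $\hat\rho(c_1,c)$. Reject unless all weights now lie in $[\gamma/2,2/\gamma]$. Let $\hat z$ be the sum of the rescaled outputs.
2. For $t\in\delta\mathbb Z$ with $|t|\le3nR/\gamma$, let $\omega_t=\operatorname{clip}((t-\hat z)/\delta;0,1)$. Call $t$ a *lower hit* if
$$\widehat D_{r(c)}(s_c\omega_t)\le\delta^2\quad\text{and}\quad\widehat D_j(s_c\omega_t)\ge\gamma^3/8$$
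for all $c\in K$, where $j$ ranges over $0$ and all leaves outside $S_K$. Define *upper hits* in the same way, with $\hat z-t$ in place of $t-\hat z$.
3. Let $\hat a$ be the largest lower hit, or $-\infty$ if there is none. Let $\hat b$ be the smallest upper hit, or $\infty$ if there is none. Reject if there are no hits or if $\hat a\ge\hat b$.
4. Form the block $v$ with output $\operatorname{clip}(\hat z;\hat a,\hat b)$ and reference leaf $r(c_1)$. Accept it if $\widehat D_{r(v)}(1-s_v)\le\gamma^3/4$.

**Algorithm 2: Reconstruction.**

1. Discard the coordinates with $|\widehat D_i(1)|<\gamma^2/2$. For the others, replace $x_i$ by $-x_i$ if $\widehat D_i(1)<0$, and create a one-leaf block.
2. Perform $2n$ *passes*, keeping the library between passes. Each pass starts with the *frontier* equal to the set of one-leaf blocks, and repeats the following until no merge is accepted.
   - Compute the graph of matches on the frontier.
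   - Apply Algorithm 1 to its connected components, skipping any component that is a single non-leaf block.
   - Replace one accepted component by its new block, and extend the library.
3. Multiply each block $c$ on the last frontier by $\widehat D_{r(c)}(s_c)/\widehat D_0(s_c)$ and attach it to the root. Estimate $f_0$ by the mean residual.

Each merge either shrinks the frontier or uses up a one-leaf block. A pass therefore has fewer than $2n$ merges, and the number of tests is polynomial in $n$.

## 3 Main Results for Network Reconstruction

Throughout, the network is $\gamma$-visible and (2.2) holds. The symbol $L$ denotes a quantity $(n/\gamma)^C$, where $C$ is an absolute constant that may change from line to line and does not depend on $C_0$. Taking $C_0$ large makes any fixed power of $LR$ smaller than any fixed power of $1/\delta$. Independence of the inputs is not used until Section 3.3.

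### 3.1 Preliminaries

Let $R_0=\log(12n/\gamma^2)$, so that $\mathbb P(\|x\|_\infty>R_0)\le\gamma^2/4$. By (V2), each gate is on at some point with $\|x\|_\infty\le R_0$. Induction over the tree, together with (V2) and (V3), gives for every kink $\theta$
$$
|g_u|,\ |z_u|\le|S_u|\max(R_0,\|x\|_\infty),\qquad |\theta|\le nR_0+1,\qquad b_u-a_u\ge2\gamma. \tag{3.1}
$$

**Lemma 3.1.** *Almost everywhere,*
$$
\partial_jf=W_j\prod_{u\text{ on the path of }j}\mathbf 1\{u\text{ is on}\}. \tag{3.2}
$$
*Suppose that all weights are positive and that $i$ is open to $c$. Then:*

1. *$\partial_jf\le\partial_if/\gamma$ for every leaf $j$ below the parent of $c$. If that parent is the root, this also holds for $j=0$.*
2. *$\partial_jf/W_j=\partial_if/W_i$ if $j$ is open to a sibling of $c$.*

*Proof.* Formula (3.2) is the chain rule along a line parallel to the $j$th axis. If $i$ is open to $c$, then $\partial_if/W_i$ is the indicator that all gates above $c$ are on. These gates also lie on the path of $j$, and both claims follow. ∎

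**Lemma 3.2.** *With $\mathrm{poly}(1/\delta)$ samples and time, and with probability at least $0.95$, all estimates requested by the algorithm satisfy $|\widehat D_j(\varphi)-D_j(\varphi)|\le\delta^3$. Moreover, every requested $\varphi$ has $\mathbb E\varphi^2\le1/\delta$.*

*Proof.* Every block, whether correct or not, has weights in $[\gamma/2,2/\gamma]$ and kinks of size at most $6nR/\gamma^2$. Hence library functions are $L$-Lipschitz and bounded by $L(R+\|x\|_1)$. This gives $\mathbb E\varphi^2\le(LR)^{24}\le1/\delta$. Since $\mathbb P(x\notin\mathcal B)\le3n\delta^{20}$, dropping the restriction to $\mathcal B$ changes $D_j(\varphi)$ by at most $\delta^3/2$.

For $j\ne0$, integration by parts gives
$$
\mathbb E[\varphi\,\partial_jf]=-\mathbb E\big[y\,(\partial_j\varphi+\zeta_j\varphi)\big].
$$
The variable on the right has variance $\mathrm{poly}(1/\delta)$. For $j=0$ we simply average $\varphi$. Use fresh samples for each request, and apply Chebyshev's inequality and a union bound. ∎

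We work on the event of Lemma 3.2 from now on. By (V1) and (V2), $|\mathbb E\,\partial_if|\ge\gamma^2$ for each leaf. So the first step of Algorithm 2 keeps exactly the leaves and makes all weights positive.

**Definition 2.** A block is *faithful* to a node $c$ if it has the same tree and the same pattern of finite kinks as the subtree of $c$, and is accurate in the following sense. After multiplication by $W_{r(c)}$, all its kinks, and on $\mathcal B$ all its pre-activations and outputs, are within
$$e_c=(4N_c-1)\delta\le12n\delta$$
of the true ones. Here $N_c$ is the number of nodes in the subtree.

One-leaf blocks are faithful. We use the same letter for a faithful block and its node. A star denotes a library function computed from the true parameters, so that $g_c^*=g_c/W_{r(c)}$.

**Lemma 3.3.** *Let $c$ be a faithful block and let $i\in S_c$.*

1. *On $\mathcal B$, the library functions of $c$ are within $LR\delta$ of their starred versions.*
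2. *On $\mathcal B$, if $s_{c,i}>0$ then $i$ is open to $c$. If the true margins from $i$ up to $c$ are all at least $3\nu W_i$, and in particular if they are at least $\gamma$, then $s_{c,i}=1$.*
3. *$D_i(1-s_{c,i})\le\gamma^3/8$.*

*Proof.* Accuracy at the leaves gives $|W_{r(c)}\widehat W_i-W_i|\le e_c$. By (3.1), each finite argument in (2.3) is then within $LR\delta\le1/2$ of its true value. This proves the first two claims.

For the third, fix all coordinates except $x_i$. The values of $x_i$ for which $i$ is open to $c$ form an interval. Within $\mathcal B$, the switch equals $1$ on this interval, except within distance $3\nu$ of its endpoints. Since $\sup_{x_i}q\le\int|\partial_iq|\,dx_i$, the exceptional set has probability at most $6\nu\,\mathbb E|\zeta_i|\le\gamma^3/8$. ∎

### 3.2 Parameter Recovery

We first show that a correct merge increases the error only additively.

**Lemma 3.4.** *Let $K$ consist of faithful blocks for all children of a gate $v$. Then these blocks are pairwise matched, and Algorithm 1 accepts $K$ and returns a block faithful to $v$.*

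*Proof.* Let $c,c'\in K$ be distinct, with reference leaves $i,j$. By Lemmas 3.1 and 3.3, the identity
$$
D_j(s_cs_{c'}\varphi)=(W_j/W_i)\,D_i(s_cs_{c'}\varphi)
$$
holds exactly for every $\varphi$, in spite of the errors in the blocks. By (V2), $D_i(s_cs_{c'})\ge\gamma^2/2$. Hence $\hat\rho(c,c')$ estimates $W_j/W_i$ with relative error at most $L\delta^3$. The left side of (2.4) is then at most $L\delta^{5/2}$, so the blocks are matched.

Put $W=W_{r(c_1)}$. Rescaling a block adds at most $3nR\cdot L\delta^3\le\delta$ to its error. The weight check therefore passes, and on $\mathcal B$
$$
|W\hat z-z_v|\le e:=\sum_{c\in K}(e_c+\delta)=4(N_v-1)\delta.
$$
Thus $\omega_t=0$ when $z_v\ge Wt+e$, and $\omega_t=1$ when $z_v\le Wt-e-\delta$. We now examine the lower hits. Let $c\in K$ and $i=r(c)$.

Suppose that $a_v$ is finite. There is a grid point with $Wt\in[a_v-e-\delta,\,a_v-e]$. For this $t$, the gate $v$ is off wherever $\omega_t>0$, so $D_i(s_c\omega_t)=0$. Applying (V3) with $I=[a_v-\gamma,a_v-\gamma/2]$ gives $D_j(s_c\omega_t)\ge\gamma^3/4$ for $j=0$ and for all leaves $j\notin S_v$. So $t$ is a hit.

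If instead $Wt\ge a_v+e+2\delta$, then (V3) with $I=(a_v,a_v+\delta]$ gives $D_i(s_c\omega_t)\ge\gamma^2\delta/2>2\delta^2$. So $t$ is not a hit. It follows that $|W\hat a-a_v|\le e+2\delta$.

Suppose next that $a_v=-\infty$, so that $b_v$ is finite. If $Wt\ge b_v-e$, then (V2) gives $D_i(s_c\omega_t)\ge\gamma^2/2$, and $t$ is not a hit. Otherwise, $i$ is open to $v$ wherever $s_c\omega_t>0$. Take $j$ below a sibling of $v$, or $j=0$ if the parent of $v$ is the root. Lemma 3.1 gives $D_j(s_c\omega_t)\le D_i(s_c\omega_t)/\gamma$, which is incompatible with a hit. Hence $\hat a=-\infty$.

Upper hits are symmetric. Since
$$
|\operatorname{clip}(z;a,b)-\operatorname{clip}(z';a',b')|\le\max(|z-z'|,|a-a'|,|b-b'|),
$$
the new block has error at most $e+2\delta\le e_v$. It is therefore faithful, and it passes the last check by Lemma 3.3. ∎

The next lemma restricts every accepted merge, including the incorrect ones.

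**Lemma 3.5.** *If Algorithm 1 accepts a set $K$ that contains a faithful block $c$, then the parent $v$ of $c$ is a gate and $S_v\subset S_K$.*

*Proof.* Otherwise take $j=0$ if $v$ is the root, and $j\in S_v\setminus S_K$ if it is a gate. Lemmas 3.1 and 3.3 give $D_j(s_c\omega)\le D_{r(c)}(s_c\omega)/\gamma$ for every $\omega\ge0$. Hence there is no hit. ∎

### 3.3 Separating a Gate from the Rest of the Network

We now assume that the inputs are independent. Our aim is a test that is orthogonal to the derivative along an outside leaf, but not to the derivative along an inside leaf. For a leaf $i$, write
$$
T_i\psi=-W_i^{-1}(\partial_i\psi+\zeta_i\psi)
$$
for the adjoint of $W_i^{-1}\partial_i$.

**Lemma 3.6.** *Let $i\in S_c$, and let $z$ be either $g_c$ or the pre-activation of the parent of $c$. Let $s$ be $s^*_{c,i}$, possibly multiplied by $s^*_{c',i}$ for a node $c'$ in the subtree of $c$. There is a continuous function $\mu\ge0$ with the following property. For every polynomial $\pi$, the function $\kappa=\pi\mu$ is absolutely continuous, $\kappa$ and $\kappa'$ are integrable, and $\psi=s^2\pi(z)$ satisfies*
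$$
\mathbb E[\psi H(z)]=\int\kappa H,\qquad \mathbb E[(T_i\psi)H(z)]=-\int\kappa'H \tag{3.3}
$$
*for all bounded measurable $H$. If $z$ is the pre-activation of a gate, then $\mu\ge\gamma$ within distance $\gamma$ of its kinks.*

*Proof.* Both $\psi$ and $T_i\psi$ are integrable and vanish unless $s>0$. On that set, $z$ has slope $W_i$ in $x_i$. The laws of $z$ weighted by $\psi$ and by $T_i\psi$ therefore have integrable densities. The first is $\pi\mu$, where $\mu$ is the density for the weight $s^2$. Call the second $\kappa_1$.

For smooth compactly supported $H$, integration by parts gives $\int\kappa H'=\int\kappa_1H$. Hence $\kappa$ has an absolutely continuous version with $\kappa'=-\kappa_1$. The last claim follows from (V3). ∎

The *tails* of a gate with ends $a<b$ are those of $(-\infty,a]$ and $[b,\infty)$ that are nonempty. The next lemma produces signed weights that give each tail total mass zero.

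**Lemma 3.7.** *Let $\mu$ be as in Lemma 3.6 for the pre-activation of a gate with ends $a<b$. Let $P$ be the product of any subset of the factors $t-a$ and $b-t$ that correspond to kinks. There is a polynomial $Q$ of degree at most $2$, with coefficients bounded by $L$, such that:*

1. *$PQ\mu$ integrates to zero over each tail;*
2. *$Q\ge0$ on $[a,b]$ and $Q\ge1/L$ on $[a+\gamma,b-\gamma]$;*
3. *$Q(a)=1$ if $a$ is finite.*

*Proof.* Suppose that both ends are finite. Let $M_p^-$ and $M_p^+$ be the integrals of $(t-a)^p|P|\mu$ over the lower and the upper tail. By (3.1) and Lemma 3.6, their absolute values lie in $[1/L,L]$ for $p=0,1,2$. All are positive except $M_1^-$.

Set $Q=1+c_1(t-a)+c_2(t-a)^2$. Since $P$ has constant sign on each tail, the first requirement is the linear system
$$M_0^\pm+c_1M_1^\pm+c_2M_2^\pm=0.$$
Its determinant is $M_1^-M_2^+-M_2^-M_1^+\le-1/L$, so it has a solution bounded by $L$. The resulting $Q$ changes sign inside each tail and is positive at $a$. It is therefore concave, with one root on each side of $[a,b]$. Hence $Q(t)\ge(b-t)/(b-a)$ on $[a,b]$.

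If only $a$ is finite, take $Q=1+(M_0^-/|M_1^-|)(t-a)$. The remaining case is symmetric. ∎

**Lemma 3.8.** *Suppose that the inputs are independent and that the frontier contains faithful blocks for all children of a gate $v$. Suppose also that one of the following holds.*

- *(i) The parent of $v$ is the root.*
- *(ii) The frontier contains a faithful block for a sibling $u$ of $v$.*
- *(iii) Some sibling $u$ of $v$ is a gate, the library contains faithful blocks for its children, and $S_u$ is partitioned by frontier blocks that are faithful to proper descendants of $u$.*

*Then no child $c$ of $v$ is matched with a frontier block $c'$ outside $S_v$. The block $c'$ need not be faithful.*

*Proof.* Let $i=r(c)$ and $j=r(c')$, and write $a,b$ for the ends of $v$. By symmetry, assume that $a$ is finite. We treat (ii) and (iii) first.

**The weight on $v$.** Apply Lemmas 3.6 and 3.7 with $s=s^*_{c,i}$ and $z=z_v$. Take $P=b-t$ if $b$ is finite, and $P=1$ otherwise. Put $\psi=s^2\,(PQ)(z_v)$. Its density $\kappa$ integrates to zero over each tail, and
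$$
\kappa(b)=0,\qquad\kappa(a)\ge1/L. \tag{3.4}
$$
When $b=\infty$, the first equality is understood as a limit.

**The weight on $u$.** In case (ii), let $l=r(u)$ and $\psi_u=(s^*_{u,l})^2$. Let $\kappa_u$ be the density given by Lemma 3.6 for $z=g_u$.

In case (iii), let $l=j$ if $S_{c'}\subset S_u$, and otherwise let $l$ be any leaf of $u$. Let $c''$ be the child of $u$ with $l\in S_{c''}$. Put $\tilde s=s^*_{c'',l}$, multiplied by $s^*_{c',j}$ if $S_{c'}\subset S_u$. Apply Lemmas 3.6 and 3.7 to $u$ and $\tilde s$, with a factor for every kink of $u$. This gives polynomials $P_u,Q_u$ and the weight $\psi_u=\tilde s^2\,(P_uQ_u)(z_u)$. Its density vanishes at the kinks. So both the density and its derivative integrate to zero over each tail. Let $\kappa_u$ be the restriction of the density to $(a_u,b_u)$, extended by zero.

In both cases, $\kappa_u$ is nonnegative and absolutely continuous, and
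$$
\mathbb E[\psi_uH(g_u)]=\int\kappa_uH,\qquad\mathbb E[(T_l\psi_u)H(g_u)]=-\int\kappa_u'H. \tag{3.5}
$$
These identities remain true if the indicator that $u$ is on is inserted on the left. Here a leaf counts as always on.

**The test.** Let $w=1$ if $S_{c'}\subset S_u$, and $w=s_{c'}$ otherwise. In the latter case $S_{c'}$ is disjoint from $S_u$. Define
$$
\Phi=w\,\big[(T_i\psi)\,\psi_u-\psi\,(T_l\psi_u)\big].
$$
By independence, each score depends only on its own coordinate. Thus $\psi$ and $T_i\psi$ depend only on the coordinates in $S_v$, while $\psi_u$ and $T_l\psi_u$ depend only on those in $S_u$. The factor $w$ depends on neither set.

The rest of the network sees these two sets of coordinates only through $g_v+g_u$. Let
$$
\alpha(t)=W_i\,\mathbb E\big[w\,\mathbf 1\{\text{all gates above }v\text{ are on when }g_v+g_u=t\}\big].
$$
Condition on the coordinates in $S_v\cup S_u$, at a point where the bracket in $\Phi$ is nonzero. By (3.2), the conditional mean of $w\,\partial_if$ is $\mathbf 1\{v\text{ is on}\}\,\alpha(g_v+g_u)$. The conditional mean of $w\,\partial_jf$ is $\beta(g_v+g_u)$ for some bounded function $\beta$, multiplied by $\mathbf 1\{u\text{ is on}\}$ if $j\in S_u$.

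For bounded $H$, set $\bar H(t)=\int\kappa_u(t')H(t+t')\,dt'$. This function is $C^1$, with
$$\bar H'(t)=-\int\kappa_u'(t')H(t+t')\,dt'.$$
Using (3.5), then (3.3) and (3.4), we obtain
$$
\mathbb E[\Phi\,\partial_if]=-\int_a^b(\kappa'\bar\alpha+\kappa\bar\alpha')=\kappa(a)\bar\alpha(a). \tag{3.6}
$$
For $j$, the tails of $v$ also contribute. On each tail $g_v$ is constant and $\kappa$ integrates to zero. The derivative $\kappa'$ integrates to $\kappa(a)$ over the lower tail and to zero over the upper tail. Therefore
$$
\mathbb E[\Phi\,\partial_jf]=-\kappa(a)\bar\beta(a)-\int_a^b(\kappa\bar\beta)'=0. \tag{3.7}
$$

**The size of the signal.** We have
$$
\bar\alpha(a)=W_i\,\mathbb E\big[w\,\psi_u\,\mathbf 1\{u\text{ is on}\}\,\mathbf 1\{\text{all gates above }v\text{ are on when }g_v=a\}\big],
$$
and the integrand is nonnegative. Let $E$ be the event in (V3) for the leaves $i,j,l$, the gate $v$ and the interval $[a-\gamma,a]$. Then $\mathbb P(E)\ge\gamma^2$. On $E$, both indicators equal $1$, $\psi_u\ge1/L$ and $\partial_jf\ge\gamma$.

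The block $c'$ either has no gates or passed the last check of Algorithm 1. In both cases $D_j(1-s_{c'})\le\gamma^3/3$. Hence $\mathbb E[1-w;\,E\cap\mathcal B]\le\gamma^2/3$, and so $\mathbb E[w;E]\ge\gamma^2/2$. It follows that $\bar\alpha(a)\ge1/L$, and (3.6) is at least $1/L$.

In case (i), take $w=s_{c'}$ and $\Phi=w\,T_i\psi$. The functions $\alpha$ and $\beta$ are then constant. Equations (3.6) and (3.7), and the lower bound, hold with $\bar\alpha=\alpha$ and $\bar\beta=\beta$.

**Conclusion.** Every term of $\Phi$ contains a factor $s^*_c$ and a factor $s_{c'}$ or $s^*_{c'}$. What remains is a polynomial in the scores and in starred library functions, with coefficients of total size at most $L$. Its degree is at most $12$: the two polynomials contribute $3+4$, the remaining switches contribute $4$, and a score contributes $1$.

Now restrict to $\mathcal B$ and replace the starred functions by the actual ones. By Lemma 3.3, this changes (3.6) and (3.7) by at most $(LR)^{15}\delta\le\sqrt\delta$. If $c$ and $c'$ were matched, summing (2.4) over the monomials would give
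$$
\big|\mathbb E[\Phi\,\partial_jf]-\hat\rho(c,c')\,\mathbb E[\Phi\,\partial_if]\big|\le L\sqrt\delta.
$$
The left side is at least $1/L$, which is a contradiction. ∎

### 3.4 Recovery of the Whole Network

**Theorem 3.9.** *Suppose that the inputs are independent and satisfy (2.2), and that the network is $\gamma$-visible. Algorithm 2 uses $(n/(\gamma\varepsilon))^{C}$ samples and time, where $C$ is an absolute constant. With probability at least $0.9$, it returns the exact tree and the exact pattern of finite kinks. All weights, all kinks and $f_0$ are within $\varepsilon$ of their true values, and $\|\hat f-f\|_{L^2(q)}\le\varepsilon$.*

*Proof.* Give the root depth $0$. We prove the following claim for each $d\ge1$.

> If the library contains faithful blocks for all nodes of depth greater than $d$ when a pass begins, then the pass builds faithful blocks for all gates of depth at least $d$.

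Call the gates of depth at least $d$ *protected*. We maintain the following invariant during the pass. If an accepted merge involves a faithful block for a child of a protected gate, then it merges exactly the children of that gate, and all of them are faithful. Such a merge produces a faithful block by Lemma 3.4, and we then call the gate *built*.

Suppose that the invariant has held so far. For every unbuilt protected gate $v$, the set $S_v$ is then partitioned by frontier blocks faithful to proper descendants of $v$. Call $v$ *ready* if these blocks are its children. Every unbuilt protected gate has a ready gate in its subtree.

We check that Lemma 3.8 applies to any ready $v$. If its parent is the root, case (i) holds. Otherwise $v$ has a sibling $u$. If $u$ is an unbuilt gate, then $u$ is protected and its children have depth greater than $d$, so case (iii) holds. If $u$ is a leaf or a built gate, its block is still on the frontier. Indeed, by Lemma 3.5, any merge involving that block would have absorbed $S_v$. So case (ii) holds.

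By Lemmas 3.4 and 3.8, the children of every ready gate therefore form a connected component of the match graph, and this component is accepted.

Now let $K$ be an accepted component that contains a faithful block for a child of a protected gate $v$. By Lemma 3.5, $S_v\subset S_K$. Hence $K$ contains the children of a ready gate in the subtree of $v$. These children form a whole component, so they are all of $K$, and the ready gate is $v$. The invariant is preserved. The pass cannot end while a ready gate exists, which proves the claim.

The hypothesis of the claim holds in the first pass when $d$ is the largest depth of a gate. Each pass lowers $d$ by one, so the claim applies to the last pass with $d=1$. That pass builds all gates. By Lemma 3.5, it never merges a child of the root. Its final frontier therefore consists of faithful blocks for the children of the root.

For such a child, $D_{r(c)}(s_c)=W_{r(c)}D_0(s_c)$ and $D_0(s_c)\ge\gamma/2$. The last step thus recovers $W_{r(c)}$ with relative error at most $L\delta^3$, and all weights and kinks are within $13n\delta$ of the truth. Consequently, the sum of the rescaled blocks is within $13n\delta(\|x\|_1+2n)$ of $f-f_0$ everywhere. Averaging $\mathrm{poly}(1/\delta)$ residuals gives $f_0$ to within $L\delta$ with probability at least $0.95$. Both error bounds follow, and the complexity bound follows from Lemma 3.2. ∎

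**Remark 2.** Taking medians of repeated estimates raises the success probability to $1-\eta$, at the cost of a factor $O(\log(1/\eta))$.

**Remark 3.** The early passes may accept incorrect merges, and we never need to detect them. Lemma 3.5 keeps an incorrect block from absorbing a sibling that is still needed. The last check of Algorithm 1 keeps its switch from hiding the event $E$ in Lemma 3.8.

### 3.5 A Lower Bound on the Sample Size

**Proposition 3.10.** *For standard Gaussian inputs and standard Gaussian label noise, recovering the tree of every $\gamma$-visible network with probability $0.9$ requires $\Omega(1/\gamma^2)$ samples as $\gamma\to0$, even for $n=3$.*

*Proof.* The networks $\max(0,x_1+x_2)+x_3$ and $x_1+\max(0,x_2+x_3)$ have different trees. Both are $\gamma_0$-visible for some constant $\gamma_0$. After multiplication by $\gamma/\gamma_0\le1$, both are $\gamma$-visible, and the Kullback–Leibler divergence between the laws of one example is $O(\gamma^2)$. Pinsker's inequality completes the proof. ∎

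## 4 Extension to Dependent Inputs

Independence was used only in Lemma 3.8. When the fan-in is at most $k$, a direct search replaces that lemma.

Set $\delta=\varepsilon(\gamma/n)^{C_0k}$ and $h=\gamma/(16n)$. A *hat* of a block $c$ is a function
$$\max(0,\,1-|\hat g_c-t|/h),\qquad t\in h\mathbb Z,\quad |t|\le3nR_0/\gamma.$$
We run one pass of Algorithm 2, taking as tests all products of at most $k$ hats of frontier blocks.

**Theorem 4.1.** *Let $q$ be any density satisfying (2.2), and let the network be $\gamma$-visible with fan-in at most $k$. The modified algorithm attains the conclusion of Theorem 3.9 with $(n/\gamma)^{O(k)}\,\mathrm{poly}(1/\varepsilon)$ samples and time, at any depth.*

*Proof.* There are at most $L^k$ tests, and they are bounded and Lipschitz. So Lemmas 3.1–3.5 remain valid.

Suppose that all frontier blocks are faithful and that they include the children of a gate $v$. Assume by symmetry that $a_v$ is finite. Let $c$ be a child of $v$, let $c'$ be a frontier block outside $S_v$, and put $i=r(c)$ and $j=r(c')$.

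Let $E$ be the event in (V3) for the leaves $i,j$, the gate $v$ and the interval $[a_v-\gamma,a_v-\gamma/2]$, intersected with $\{\|x\|_\infty\le R_0\}$. Then $\mathbb P(E)\ge\gamma^2/4$. On $E$ we have $s_c=s_{c'}=1$ and $\partial_jf\ge\gamma$. The products that use one hat for each child of $v$ sum to $1$ on $E$. So one such product $\varphi$ is positive somewhere on $E$ and satisfies
$$
D_j(s_cs_{c'}\varphi)\ge\gamma^3/(4L^k).
$$
Where $\varphi>0$, the output of each child block is within $2h$ of its value at a point of $E$. On this set, inside $\mathcal B$,
$$
z_v\le a_v-\gamma/2+2nh+24n\delta<a_v.
$$
Hence $D_i(s_cs_{c'}\varphi)=0$, and $c$ and $c'$ are not matched.

The proof of Theorem 3.9 now applies with $d=1$. Every accepted merge is correct, so the frontier stays faithful throughout. ∎

**Remark 4.** For $x\sim\mathcal N(0,\Sigma)$ with $\gamma I\preceq\Sigma\preceq I$, the covariance need not be known. The score $-\Sigma^{-1}x$ enters the modified algorithm only through Lemma 3.2. By the Cauchy–Schwarz inequality, a sample covariance based on $\mathrm{poly}(1/\delta)$ points is accurate enough there.

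For dependent inputs, visibility cannot be dropped even if one only wants to predict. We use the following result of Kharitonov (1993): if factoring Blum integers is hard, then polynomial-size Boolean formulas cannot be weakly learned in polynomial time under the uniform distribution. The reduction adapts the substitution argument of Kearns et al. (1987).

**Proposition 4.2.** *Assume that factoring Blum integers is hard. Consider networks with fan-in $2$, weights $\pm1$ and $|f_0|\le n$, under known densities that satisfy (2.2) with $\gamma=n^{-5}$. No $\mathrm{poly}(n)$-time algorithm finds an efficiently computable $\hat f$ with $\mathbb E(\hat f-f)^2\le1/100$ for all of them, even from noiseless examples.*

*Proof.* Take a formula with binary AND and OR gates and $m$ literals over a uniform $\sigma\in\{\pm1\}^p$. Let $n=pm$, and create $m$ noisy copies $x_{rl}=\sigma_r+\xi_{rl}/n$ of each variable, with $\xi$ standard Gaussian. Then
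$$
\log q=-\frac{n^2}{2}\|x\|^2+\sum_r\log\cosh\Big(n^2\sum_lx_{rl}\Big)+\text{const},
$$
so (2.2) holds for large $n$.

Give each literal its own copy, and compute it by $\operatorname{clip}(\pm x_{rl};-\tfrac12,\tfrac12)$. Compute OR and AND by $\operatorname{clip}(g+g'\pm\tfrac12;-\tfrac12,\tfrac12)$. Pushing the constants to the root gives a network of the stated kind. It agrees with the formula unless some $|\xi_{rl}|>n/2$, which has exponentially small probability.

Examples of the formula can therefore be turned into examples of the network. The sign of $\hat f$, evaluated on fresh noisy copies, predicts the formula with error at most $0.04+o(1)$. This contradicts Kharitonov's theorem. ∎

## 5 Discussions

We have shown that depth is not a computational obstacle to reconstructing a nonoverlapping ReLU network from random examples. For independent inputs, the tree and all parameters can be found in time polynomial in the dimension and in a condition number on which the sample size must depend polynomially. For bounded fan-in, the same holds for smooth dependent inputs.

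Several questions remain. Our running time depends on the least visible kink, and for some deep networks $\gamma$ is exponentially small. For independent inputs, we do not know whether prediction alone is possible in polynomial time with no visibility condition. The difficulty is that an undetected kink destroys the exact identity in Lemma 3.4. We also do not know whether the exponent $O(k)$ in Theorem 4.1 is necessary. Finally, we have not optimized the polynomial in Theorem 3.9, and its degree is large. It would be useful to find a smaller family of tests, and to remove the need to know the score of a non-Gaussian input distribution.
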